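\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Bern}{Bernoulli}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbF}{\mathbb{F}}
\newcommand{\indic}{\mathds{1}}
\newcommand{\better}{\succeq}
\newcommand{\Hm}{H_\infty}
\newcommand{\err}[1]{\mathsf{e}_f(#1)}
\newcommand{\mse}[1]{\mathsf{m}_f(#1)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\title{On the Overhead of Truncation Relative to Binary Linear Sketches}
\author{Claude}
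\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cung, Girish and Telatar showed that $k$ input coordinates are as good as any $k$ parities for testing binary correlations of opposite signs, and for evaluating unate functions of uniform bits. We determine how many coordinates are needed without the assumptions of opposite signs and uniformity. The answer is governed by the min-entropy $\Hm$ of one bit.

For two correlations of the same sign, $\lceil k/\Hm\rceil$ coordinates Blackwell-dominate every $k$-bit linear sketch, where $\Hm$ is the min-entropy of the noise under the weaker correlation. For each fixed pair of correlations, this is optimal up to an additive constant.

For unate functions of i.i.d.\ biased bits, $k/((1-\eta)\Hm)$ coordinates match the error of any $k$-bit linear sketch up to a factor $16/\eta^2$, whereas $(1-\eta)k/\Hm$ coordinates need not match it up to any constant factor. A random set of at most $1.45\,k/\Hm$ coordinates in expectation loses nothing. As an application, the connectivity of a critical Erd\H{o}s--R\'enyi graph on $v$ vertices has linear sketching complexity $\Theta(v\log v)$ at error $1/10$.
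\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A binary linear sketch stores $k$ parities $Ax$ of an input $x\in\bbF_2^n$. Such sketches can be added and updated without access to the input, which explains their role in streaming and distributed computation~\cite{KM79,KMSY18}. The least sophisticated of them is \emph{truncation}, which keeps some coordinates of $x$ and discards the others.

Cung, Girish and Telatar~\cite{CGT26} recently proved that no linear sketch improves on a truncation of the same size in two problems. The first is distributed testing between correlations of opposite signs, where they settled a conjecture from~\cite{GCT26}. The second is the evaluation of unate functions on uniformly random inputs. Neither statement survives the removal of its distributional assumption: parities can compress biased bits, and Haim and Kochman~\cite{HK18} exploit this to test between positive correlations. Among their open problems, the authors of~\cite{CGT26} point out that their comparison allows no overhead in size. This suggests a quantitative version of their question:
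\begin{quote}
\emph{How many coordinates must truncation keep in order to match every $k$-bit linear sketch?}
\end{quote}
We give upper bounds and matching examples for both problems. In both, one parity turns out to be worth $1/\Hm(p)$ coordinates of bias $p$, where
\[
\Hm(p)\coloneqq-\log_2\max\{p,1-p\}
\]
is the min-entropy. The precise sense in which this holds is described below.

Apart from~\cite{CGT26}, the closest earlier result is Wu's solution~\cite{Wu26} of the Ancheta--Massey problem on lossy compression. It implies that, for reconstructing a $\Bern(p)$ vector in Hamming distance, $k$ parities are worth at most $k/H(p)$ coordinates, where $H$ is the Shannon entropy. One might expect the same rate here, since $k/H(p)$ is roughly the number of coordinates that $k$ parities can recover. However, a sketch can be useful without recovering a typical input: it may only need to recognize the rare occasions on which many bits are all zero. This accounts for the min-entropy, and the ratio $H(p)/\Hm(p)$ is unbounded as $p\to0$. Two of our upper bounds rest on a classical correlation inequality for cosets (Fact~\ref{fact:gks}), which is also central to~\cite{Wu26}.

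\subsection{Results}\label{sec:results}

\begin{itemize}[leftmargin=2em,itemsep=3pt]
\item[(i)] \textbf{Distributed correlation testing.} Alice and Bob observe the two components of i.i.d.\ pairs of uniform bits with correlation $\rho_0$ or $\rho_1$. Label the hypotheses so that $|\rho_1|\le|\rho_0|$, and assume $|\rho_1|<1$. We show (Theorem~\ref{thm:test}) that truncation to
\[
\left\lceil \frac{k}{\log_2\frac{2}{1+|\rho_1|}}\right\rceil
\]
coordinates attains every pair of error probabilities that $k$-bit linear sketches attain. This number depends on neither the input length nor the stronger correlation. When $\rho_0\rho_1>0$, it cannot be lowered by more than an additive constant depending on $\rho_0,\rho_1$. Since $k$ coordinates suffice when $\rho_0\rho_1\le0$~\cite{CGT26}, this settles the asymptotic overhead in the cases that remained.

\item[(ii)] \textbf{Unate functions of biased inputs.} Let the input bits be i.i.d.\ $\Bern(p)$ with $0<p\le1/2$, and fix a rank-$k$ sketch. There is a random set of coordinates, independent of the input and of expected size at most $k(1-p)/p\le(\log_2e)\,k/\Hm(p)$, that Blackwell-dominates the sketch for all unate functions (Theorem~\ref{thm:lossless}). There is also a fixed set of at most $k/((1-\eta)\Hm(p))$ coordinates that matches its error up to a factor $16/\eta^2$ for all unate functions (Theorem~\ref{thm:sharp}). A tribes function shows that the constant $1/\Hm(p)$ cannot be reduced (Theorem~\ref{thm:tribes}).

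\item[(iii)] \textbf{Transitive functions and connectivity.} Under the same distribution, a transitive unate function of $n$ bits whose variance is bounded away from zero needs $(1-o(1))\,n\Hm(p)$ parities to be evaluated with vanishing error (Corollary~\ref{cor:trans}). Tribes attain this bound. For one-way connectivity testing of the random graph $G(v,\ln v/v)$ at error $1/10$, arbitrary encoders need $O(\log v)$ bits, linear sketches need $\Theta(v\log v)$, and truncation needs $\Theta(v^2)$ (Theorem~\ref{thm:graph}).
\end{itemize}

\subsection{Technical overview}

The testing problem reduces to simulating $AZ=\bigoplus_i Z_ia_i$ from few coordinates of a vector $Z$ whose bias is $p_0$ or $p_1$. Our simulator adds the columns $a_i$ one at a time. For each coefficient it either reads a new coordinate of $Z$ or invents a $\Bern(p_0)$ bit. Any such rule is correct under hypothesis $0$. Under hypothesis $1$, inventing a bit is harmless on the part of the current distribution that is invariant under adding $a_i$.

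The coset inequality shows that the non-invariant part is proportionally largest at the origin. This lets us charge each read to the decrease in the probability of the origin, which never falls below $2^{-k}$. To obtain an exact Blackwell comparison, the number of reads must be bounded on every run. We achieve this by assigning reads first to the runs that have read less so far.

For unate functions we use two arguments. The lossless one starts from the standard view of a biased bit as a mixture of a zero and a uniform bit, and applies the monotonicity criterion of~\cite{CGT26} to the uniform bits. This gives an adaptive procedure for querying coordinates. We observe that all its queries lie in a small random set that is independent of the input. To reach the sharp constant, we instead remove coordinates as long as each removal lowers an averaged min-entropy of the sketch by almost $\Hm(p)$. On the remaining coordinates, the increments of a function of the sketch must take both signs, which keeps it away from every unate function.

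\subsection{Open problems and future directions}

For unate functions, the optimal overhead with \emph{no} loss in error (allowing random sets and counting their expected size) lies between $1/\Hm(p)$ and $(1-p)/p$. We do not determine it. The two bounds agree at $p=1/2$ and always differ by a factor less than $\log_2e$.

Our lower bound for testing concerns the whole error trade-off. It uses an event that is exponentially rare under both hypotheses unless $|\rho_0|=1$, so it does not identify the best Stein exponent of linear sketches.

What is the overhead for three hypotheses? It is not determined by the pairs. Take the correlations $-r,0,r$ with $0<r<1$, so that no pair needs any overhead. The corresponding laws of $N$ coordinates satisfy $P^-P^+\ge(1-r^2)^N(P^0)^2$ pointwise, and by Cauchy--Schwarz every kernel preserves this inequality. For $k$ parities of disjoint pairs of bits, the all-ones outcome has $P^-P^+=(1-r^2)^{2k}(P^0)^2$. Hence $N\ge2k$ coordinates are necessary.

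\section{Preliminaries}\label{sec:prelims}

Logarithms are to base $2$, except for $\ln$. We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{t,0\}$. The columns of a binary matrix $A$ are $a_1,\dots,a_n$. For $I\subseteq[n]$, $A_I$ and $z_I$ denote the corresponding submatrix and subvector.

\begin{definition}[Blackwell dominance~\cite{Bla53}]
Let $U$ and $V$ have laws $P_U^h$ and $P_V^h$ under hypothesis $h\in\{0,1\}$. We write $U\better V$ if one transition kernel maps $P_U^h$ to $P_V^h$ for both values of $h$.
\end{definition}

The relation is transitive. If $U\better V$, then every test based on $V$ is matched, in both error probabilities, by a randomized test based on $U$. We use two known instances.

\begin{fact}[{\cite[Theorem 1]{GCT26}, \cite[Proposition 1]{CGT26}}]\label{fact:same}
Let $X$ be uniform on $\bbF_2^n$ and $Y=X\oplus Z$, where $Z\sim\Bern(p_h)^{\otimes n}$ is independent of $X$ under hypothesis $h$. For all $n$-column matrices $A,B$, we have $AZ\better(AX,BY)$ and $BZ\better(AX,BY)$.
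\end{fact}

\begin{fact}[{\cite[Proposition 3]{CGT26}}]\label{fact:mono}
Let $U,V\in\bbF_2^r$ have joint law $P^h$ under hypothesis $h$. If, for every $v$, the map $u\mapsto P^1(u,v)$ is coordinate-wise non-decreasing and the map $u\mapsto P^0(u,v)$ is coordinate-wise non-increasing, then $U\better U\oplus V$.
\end{fact}

The next fact is a form of the Griffiths--Kelly--Sherman inequalities~\cite{KS68}. In the language of cosets, its two parts go back to Sullivan~\cite{Sul67} and to Cammarota and Russo~\cite{CR91}. A short proof of both is in~\cite[Lemma 2]{Wu26}.

\begin{fact}[Coset inequalities]\label{fact:gks}
Let $Z\sim\Bern(p)^{\otimes n}$ with $0<p\le1/2$, and let $P$ be the law of $AZ$. For all $s,t$,
\[
P(s)\le P(0)\qquad\text{and}\qquad P(s)P(t)\le P(0)P(s\oplus t).
\]
\end{fact}

We record the consequences that we need. Fix $0<p\le1/2$, put $q=1-p$, and let $A$ have rank $k$. For $U\subseteq[n]$, let $P_U$ be the law of $A_UZ_U$ when $Z\sim\Bern(p)^{\otimes n}$, and define
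\[
\tau_i(U)\coloneqq P_U(a_i)/P_U(0).
\]
This ratio measures how well the columns in $U$ already mask column $i$.

\begin{lemma}[Masking]\label{lem:mask}
For every $U\subseteq[n]$ and $i\in[n]$, the following hold.
\begin{itemize}[itemsep=1pt]
\item[(a)] $0\le\tau_i(U)\le1$, and $P_U(s\oplus a_i)\ge\tau_i(U)P_U(s)$ for all $s$.
\item[(b)] $\tau_i(U)\le\tau_i(U')$ whenever $U\subseteq U'$.
\item[(c)] $P_U(0)\ge2^{-k}$, and $P_{U\cup\{i\}}(0)=(q+p\tau_i(U))P_U(0)$ if $i\notin U$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) is Fact~\ref{fact:gks}. The pointwise inequality in (a) is preserved by convolution with $P_{U'\setminus U}$, and evaluating the result at $s=0$ gives (b). For (c), the origin is the most likely of at most $2^k$ values, and the identity follows by conditioning on $Z_i$.
\end{proof}

\section{Distributed correlation testing}\label{sec:test}

Alice holds $X$ and Bob holds $Y=X\oplus Z$, distributed as in Fact~\ref{fact:same}. The correlation under hypothesis $h$ is thus $\rho_h=1-2p_h$. They send $AX$ and $BY$ to a referee, who must guess $h$.

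\begin{theorem}\label{thm:test}
Let $p_0\ne p_1$ satisfy $|p_1-1/2|\le|p_0-1/2|$ and $0<p_1<1$.
\begin{itemize}
\item[(i)] Let $A,B$ be $n$-column matrices and let $k=\min\{\rank A,\rank B\}$. Then
\[
(X_{[N]},Y_{[N]})\better(AX,BY)\qquad\text{for}\qquad N=\min\left\{n,\left\lceil\frac{k}{\Hm(p_1)}\right\rceil\right\}.
\]
\item[(ii)] Suppose that $\rho_0\rho_1>0$. For all $k\ge1$ and $n\ge\lfloor k/\Hm(p_1)\rfloor$, there is a rank-$k$ matrix $A$ with $n$ columns such that $(X_{[N]},Y_{[N]})\better(AX,AY)$ holds only if
\[
N\ge\left\lfloor\frac{k}{\Hm(p_1)}\right\rfloor-\frac{1}{\Hm(p_1)-\Hm(p_0)}.
\]
\end{itemize}
\end{theorem}

By data processing, part (i) bounds every $f$-divergence between the two laws of the messages by its value for $N$ raw samples. We derive it from a finer statement, in which the rank is replaced by the min-entropy of the sketch.

\begin{proposition}[Simulation at the min-entropy rate]\label{prop:sim}
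Let $0<p_1\le1/2$ and $p_0\in[0,1]$, and let $Z\sim\Bern(p_h)^{\otimes n}$ under hypothesis $h$. For every $n$-column matrix $A$, we have $Z_{[N]}\better AZ$ with
\[
N=\left\lceil\frac{-\log P^1_{AZ}(0)}{\Hm(p_1)}\right\rceil.
\]
\end{proposition}

Here $N\le n$, because $P^1_{AZ}(0)\ge(1-p_1)^n$. Until the proposition is proved, we write $p=p_1$ and $q=1-p_1$. The following lemma describes the effect of adding one column.

\begin{lemma}[Splitting off the invariant part]\label{lem:split}
Fix $i\in[n]$. Put $a=a_i$, $P=P_{[i-1]}$ and $P'=P_{[i]}$, and put
\[
\tau=\tau_i([i-1]),\qquad\theta=1-\tau,\qquad c=1-p\theta=\tau+q\theta.
\]
Define
\[
Q(s)=\min\{P(s),P(s\oplus a)\},\qquad R=P-Q,\qquad R'(s)=qR(s)+pR(s\oplus a).
\]
Then $P'=Q+R'$ and $P'(0)=cP(0)$. Moreover, pointwise,
\begin{equation}\label{eq:split}
R\le\theta P,\qquad \tau R\le\theta Q,\qquad \tau P'\le cQ,\qquad cR'\le q\theta P'.
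\end{equation}
\end{lemma}
\begin{proof}
We have $P'(s)=qP(s)+pP(s\oplus a)$ and $Q(s)=Q(s\oplus a)$, so $P'=Q+R'$. The value of $P'(0)$ is given by Lemma~\ref{lem:mask}(c).

Lemma~\ref{lem:mask}(a) gives $Q\ge\tau P$, which is equivalent to each of the first two inequalities. At most one of $R(s)$ and $R(s\oplus a)$ is nonzero, and $p\le q$. Hence
\[
\tau R'(s)\le q\tau\max\{R(s),R(s\oplus a)\}\le q\theta Q(s).
\]
Adding $\tau Q(s)$ to both ends gives the third inequality. Adding $q\theta R'(s)$ instead gives the fourth.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sim}]
The simulator maintains a vector $S_i$ and a counter $C_i$, starting from $S_0=0$ and $C_0=0$. At step $i$ it chooses between two actions. It may \emph{read}, in which case $C_i=C_{i-1}+1$ and $\xi_i=Z_{C_i}$. Otherwise $C_i=C_{i-1}$, and $\xi_i$ is a private $\Bern(p_0)$ bit. In both cases it sets $S_i=S_{i-1}\oplus\xi_ia_i$. The probability of reading will depend only on $i$, $S_{i-1}$ and $C_{i-1}$.

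The next unread coordinate is always independent of everything the simulator has seen. Under hypothesis $0$ the bits $\xi_i$ are therefore i.i.d.\ $\Bern(p_0)$, so $S_n$ has the law of $AZ$ whatever reading rule is used. All probabilities below are computed under hypothesis $1$.

\medskip\noindent\textbf{The invariant.} We construct the rule inductively so that, after step $i$, there are an integer $j\ge0$ and a number $u\in[0,1)$ with the following properties:
\begin{itemize}[itemsep=1pt]
\item[(I1)] $S_i$ has law $P_{[i]}$;
\item[(I2)] $C_i\le j$ on every run, whatever the input;
\item[(I3)] $\Pr\{S_i=s,\ C_i<j\}\ge uP_{[i]}(s)$ for all $s$;
\item[(I4)] $q^j=(1-pu)P_{[i]}(0)$.
\end{itemize}
For $i=0$ these hold with $j=u=0$. Suppose that they hold after step $i-1$ with parameters $(j,u)$. Adopt the notation of Lemma~\ref{lem:split}, and let
\[
L(s)=\Pr\{S_{i-1}=s,\ C_{i-1}<j\}\ge uP(s).
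\]

\medskip\noindent\textbf{The reading rule.} If $S_{i-1}=s$, the simulator reads with probability
\[
\frac{\min\{R(s),L(s)\}}{L(s)}\quad\text{if }C_{i-1}<j,
\qquad\qquad
\frac{[R(s)-L(s)]_+}{P(s)-L(s)}\quad\text{if }C_{i-1}=j,
\]
where $0/0=0$. Both numbers lie in $[0,1]$ because $R\le P$. The probability of being at $s$ and reading is $R(s)$, and that of being at $s$ and not reading is $Q(s)$. Since $Q$ is invariant under adding $a$, the private bit leaves it unchanged. Thus $S_i$ has law $Q+R'=P'$, which is (I1). It remains to find new parameters $(j',u')$.

\medskip\noindent\textbf{Case 1: $\theta\le u$.} Here $R\le\theta P\le L$, so no run with $C_{i-1}=j$ reads, and (I2) holds with $j'=j$. Note that $\tau>0$, since $\theta\le u<1$. The runs that have $C_{i-1}<j$ and do not read carry the measure
\[
L-R\ge uP-R=uQ-(1-u)R\ge\Big(u-\frac{(1-u)\theta}{\tau}\Big)Q=\frac{u-\theta}{\tau}\,Q,
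\]
by the second inequality in~\eqref{eq:split}. The right-hand side is invariant under adding $a$, so it remains a lower bound after the private bit is used. By the third inequality in~\eqref{eq:split}, (I3) holds with
\[
u'=\frac{u-\theta}{c}.
\]
We have $u'\in[0,1)$ because $0\le u-\theta<\tau\le c$. Since $c+p\theta=1$, we also have $1-pu'=(1-pu)/c$. Together with $P'(0)=cP(0)$, this gives (I4).

\medskip\noindent\textbf{Case 2: $\theta>u$.} Take $j'=j+1$, so that (I2) is immediate. The runs that have $C_{i-1}=j$ and read carry the measure
\[
[R-L]_+\le[R-uP]_+\le(1-u/\theta)R,
\]
by the first inequality in~\eqref{eq:split}. Only these runs reach $C_i=j+1$. By the fourth inequality,
\[
\Pr\{S_i=s,\ C_i=j+1\}\le(1-u/\theta)R'(s)\le\frac{q(\theta-u)}{c}P'(s).
\]
Hence (I3) holds with
\[
u'=1-\frac{q(\theta-u)}{c},
\]
and $u'\in[0,1)$ because $0<q(\theta-u)\le c$. Finally, $1-pu'=q(c+p\theta-pu)/c=q(1-pu)/c$, which gives (I4).

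\medskip
After step $n$, the vector $S_n$ has the law of $AZ$ under both hypotheses, and only $Z_{[j]}$ has been read. By (I4), $q^j\le P_{[n]}(0)<q^{j-1}$. This says that $j=N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
Complementing all bits of $Y$ replaces each $p_h$ by $1-p_h$ and shifts Bob's message by a known vector. We may therefore assume that $p_1\le1/2$.

\textbf{Upper bound in (i).} Suppose that $\rank A=k$; the other case is the same with $B$ in place of $A$. By Lemma~\ref{lem:mask}(c), $-\log P^1_{AZ}(0)\le k$. Proposition~\ref{prop:sim} and Fact~\ref{fact:same} now give
\[
(X_{[N]},Y_{[N]})\better Z_{[N]}\better AZ\better(AX,BY).
\]

\textbf{Lower bound in (ii).} Now $0\le p_0<p_1<1/2$. Put $q_h=1-p_h$ and $m=\lfloor k/\Hm(p_1)\rfloor$, so that $m\ge k$ and $q_1^m\ge2^{-k}$. A uniformly random $k\times m$ matrix maps each nonzero vector to zero with probability $2^{-k}$. Some $k\times m$ matrix $A$ therefore satisfies
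\[
P^1_{AZ}(0)\le q_1^m+2^{-k}\le2q_1^m.
\]
Enlarging the row space can only lower this probability, so we may take $\rank A=k$. Pad $A$ with $n-m$ zero columns. Under the other hypothesis, $P^0_{AZ}(0)\ge q_0^m$.

The laws of $(X_{[N]},Y_{[N]})$ satisfy $P^0\le(q_0/q_1)^NP^1$ pointwise, and every kernel preserves this inequality. Since $AZ=AX\oplus AY$, dominance implies that $q_0^m\le2(q_0/q_1)^Nq_1^m$. The claim follows on taking logarithms, as $\log(q_0/q_1)=\Hm(p_1)-\Hm(p_0)$.
\end{proof}

The simulator can mix invented bits with real ones because the coordinates are independent under each hypothesis. This is no longer true when the hypothesis is the value of a function, so the next section needs different arguments.

\section{Evaluating unate functions of biased inputs}\label{sec:unate}

Throughout this section, $Z\sim\Bern(p)^{\otimes n}$ with $0<p\le1/2$, and $q=1-p$. Larger biases reduce to this case by complementing the input. A function $f:\bbF_2^n\to\{0,1\}$ is \emph{unate} if $z\mapsto f(z\oplus d)$ is coordinate-wise non-decreasing for some $d$. It is \emph{transitive} if it is invariant under a transitive group of permutations of the coordinates.

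For an observation $S$, let
\[
\err{S}\coloneqq\min_g\Pr\{g(S)\ne f(Z)\},\qquad \mse{S}\coloneqq\bbE[\Var(f(Z)\mid S)].
\]
With $\pi=\bbE[f(Z)\mid S]$, these equal $\bbE[\min\{\pi,1-\pi\}]$ and $\bbE[\pi(1-\pi)]$. Hence
\begin{equation}\label{eq:mse}
\mse{S}\le\err{S}\le2\,\mse{S}.
\end{equation}

Our first result is a lossless comparison. At $p=1/2$ the set that it constructs is an information set of $A$, and it reduces to~\cite[Theorem 2]{CGT26}.

\begin{theorem}[Lossless comparison]\label{thm:lossless}
For every rank-$k$ matrix $A$, there is a random set $I\subseteq[n]$, independent of $Z$, with
\[
\bbE|I|\le\frac{kq}{p}\le(\log e)\frac{k}{\Hm(p)},
\]
such that for every non-constant unate $f$ we have $(I,Z_I)\better AZ$ for the hypothesis $f(Z)$. In particular, $\err{I,Z_I}\le\err{AZ}$.
\end{theorem}

If the error may grow by a constant factor, then the set can be fixed and the factor $\log e$ can be brought arbitrarily close to $1$.

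\begin{theorem}[Comparison at the min-entropy rate]\label{thm:sharp}
For every rank-$k$ matrix $A$ and every $\eta\in(0,1)$, there is a set $I\subseteq[n]$ with
\[
|I|\le\frac{k}{(1-\eta)\Hm(p)}
\]
such that every unate $f$ satisfies
\[
\mse{Z_I}\le\frac{8}{\eta^2}\,\mse{AZ}\qquad\text{and}\qquad\err{Z_I}\le\frac{16}{\eta^2}\,\err{AZ}.
\]
\end{theorem}

Below this rate no comparison of the errors is possible, even with random sets.

\begin{theorem}[The rate cannot be improved]\label{thm:tribes}
For all $p\in(0,1/2]$ and $\eta,\varepsilon\in(0,1)$, there are $n$, a monotone transitive function $f$ on $\bbF_2^n$, and a matrix $A$ of some rank $k$, such that $\err{AZ}\le\varepsilon$, while
\[
\err{I,Z_I}\ge\eta/5
\]
for every random set $I$ that is independent of $Z$ and has $\bbE|I|\le(1-\eta)k/\Hm(p)$.
\end{theorem}

\subsection{The lossless comparison}

\begin{proof}[Proof of Theorem~\ref{thm:lossless}]
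For $T\subseteq[n]$, define
\[
\Gamma(T)\coloneqq\big\{i\in[n]: a_i\notin\spn\{a_\ell:\ell\in T,\ \ell<i\}\big\}.
\]
Enlarging $T$ can only shrink $\Gamma(T)$, and the columns indexed by $T\cap\Gamma(T)$ are linearly independent.

Let $M$ contain each index independently with probability $p/q$, independently of $Z$, and set $I=\Gamma(M)$. The event $i\in I$ depends only on $M\cap[i-1]$, so it is independent of the event $i\in M$. Therefore
\[
(p/q)\,\bbE|I|=\bbE|M\cap\Gamma(M)|\le k.
\]
The second bound on $\bbE|I|$ follows from $\Hm(p)=\log(1+p/q)\le(p/q)\log e$.

Now let $F=M\cup\{i:Z_i=1\}$. The pairs $(\indic\{i\in F\},Z_i)$ are independent across $i$. If $i\notin F$, then $Z_i=0$. Given $i\in F$, the bit $Z_i$ is uniform, because
\[
\Pr\{i\in F,Z_i=0\}=q\cdot(p/q)=p=\Pr\{i\in F,Z_i=1\}.
\]
Construct a set $J$ by scanning $i=1,\dots,n$. If $a_i$ lies in the span of the columns selected so far, skip $i$. Otherwise, inspect $i$, and select it if $i\in F$. After each step $i$, the selected columns span the same space as the columns in $F\cap[i]$. The set of inspected indices is thus
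\[
\Gamma(J)=\Gamma(F)\subseteq\Gamma(M)=I.
\]
It follows that the scan can be carried out from $(M,Z_I)$. Since $M$ is independent of $Z$, an observer of $(I,Z_I)$ can sample $M$ from its conditional law given $I$. Hence $(I,Z_I)\better(J,Z_J)$.

It remains to show that $Z_J\better AZ$ conditionally on each possible value $J_0$ of $J$. The event $J=J_0$ is the event $F\cap\Gamma(J_0)=J_0$. Conditionally on it, the coordinates of $Z$ are independent: those in $J_0$ are uniform, those in $\Gamma(J_0)\setminus J_0$ are zero, and the others are $\Bern(p)$. Every column outside $\Gamma(J_0)$ lies in the span of $A_{J_0}$. Consequently
\[
AZ=A_{J_0}(Z_{J_0}\oplus V),
\]
where $V$ is a linear function of $Z_{J_0^c}$.

If $f(Z)$ is conditionally constant, only one hypothesis is possible, and the kernel can simply output a sample from the conditional law of $AZ$. Otherwise, choose $d$ so that $u\mapsto f(u\oplus d,w)$ is non-decreasing for every $w$, where $u$ and $w$ are indexed by $J_0$ and $J_0^c$. With $U=Z_{J_0}\oplus d$,
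\[
\Pr\{U=u,\,V=v,\,f(Z)=1\mid J=J_0\}=2^{-|J_0|}\,\bbE\big[f(u\oplus d,Z_{J_0^c})\indic\{V=v\}\,\big|\,J=J_0\big].
\]
This is non-decreasing in $u$. The same formula with $1-f$ in place of $f$ is non-increasing in $u$. Fact~\ref{fact:mono} gives $U\better U\oplus V$, and $AZ$ is a function of $U\oplus V$.
\end{proof}

\subsection{The sharp rate}

We prove Theorem~\ref{thm:sharp} in two steps. We first discard coordinates until every remaining column is masked by the others. We then show that the sketch leaves a fixed fraction of the variance of any unate function of the remaining coordinates unexplained. The first step is in the spirit of the removal of weak edges in graph sparsification~\cite{BK96}, with min-entropy as the potential.

It is convenient to use
\[
\sigma_i(U)\coloneqq\frac{1-\tau_i(U)}{1+\tau_i(U)}\in[0,1],
\]
which is non-increasing in $U$ by Lemma~\ref{lem:mask}(b). Fix $\delta\in(0,1)$, and let $D\subseteq[n]$ contain each index independently with probability $1-\delta$.

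\begin{definition}[Masked set]
A set $W\subseteq[n]$ is \emph{$\delta$-masked} if $\bbE\big[\sigma_i((D\cap W)\setminus\{i\})\big]\le1-\delta$ for every $i\in W$.
\end{definition}

\begin{lemma}[Finding a masked set]\label{lem:peel}
There is a $\delta$-masked set $W$ with $n-|W|\le k/((1-\delta)^2\Hm(p))$.
\end{lemma}
\begin{proof}
Put $\rho=1-2p$. If $\sigma=(1-\tau)/(1+\tau)$ with $\tau\in[0,1]$, then
\begin{equation}\label{eq:concave}
-\log(q+p\tau)=\log\frac{1+\sigma}{1+\rho\sigma}\ge\sigma\Hm(p).
\end{equation}
Indeed, the middle expression equals $0$ at $\sigma=0$ and $\Hm(p)$ at $\sigma=1$. It is concave in $\sigma$, because $\rho/(1+\rho\sigma)\le1/(1+\sigma)$.

Let $\Phi(W)=\bbE[-\log P_{D\cap W}(0)]$, which lies in $[0,k]$ by Lemma~\ref{lem:mask}(c). For $i\in W$, the same lemma and~\eqref{eq:concave} give
\[
\Phi(W)-\Phi(W\setminus\{i\})\ge(1-\delta)\Hm(p)\,\bbE\big[\sigma_i((D\cap W)\setminus\{i\})\big].
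\]
Start from $W=[n]$ and, while $W$ is not $\delta$-masked, remove an index that violates the definition. Each removal lowers $\Phi$ by at least $(1-\delta)^2\Hm(p)$, which gives the bound.
\end{proof}

\begin{lemma}[Unexplained variance]\label{lem:var}
Let $W$ be $\delta$-masked, and let $g$ be a unate function of $Z_W$. Then
\[
\bbE[\Var(g\mid A_WZ_W)]\ge\frac{\delta^2}{2}\Var(g).
\]
\end{lemma}
\begin{proof}
Let $\phi=\bbE[g\mid A_WZ_W]$. We must show that $\Var(\phi)\le(1-\delta^2/2)\Var(g)$.

Fix an ordering of $W$, and let $U_i$ be the set of predecessors of $i$. For any function $\psi$ of $Z_W$, put
\[
\Delta_i\psi=\bbE[\psi\mid Z_{U_i},Z_i=1]-\bbE[\psi\mid Z_{U_i},Z_i=0].
\]
The martingale increments of $\psi$ along the ordering are $(Z_i-p)\Delta_i\psi$. By their orthogonality,
\begin{equation}\label{eq:mart}
\Var(\phi)=\Cov(g,\phi)=pq\sum_{i\in W}\bbE[\Delta_ig\,\Delta_i\phi],\qquad
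\Var(g)=pq\sum_{i\in W}\bbE[(\Delta_ig)^2].
\end{equation}
Since $g$ is unate, there are fixed signs $\epsilon_i\in\{\pm1\}$ with $\epsilon_i\Delta_ig\ge0$. Thus
\begin{equation}\label{eq:sign}
\Delta_ig\,\Delta_i\phi\le|\Delta_ig|\,[\epsilon_i\Delta_i\phi]_+ .
\end{equation}

Because $\phi$ is a function of the sketch, $\bbE[\phi\mid Z_{U_i},Z_i]$ is a function of $A_{U_i}Z_{U_i}\oplus Z_ia_i$. Hence $\epsilon_i\Delta_i\phi=\beta(A_{U_i}Z_{U_i})$ for a function $\beta$ satisfying $\beta(s\oplus a_i)=-\beta(s)$. By Lemma~\ref{lem:mask}(a),
\[
\sum_sP_{U_i}(s)[-\beta(s)]_+^2=\sum_sP_{U_i}(s\oplus a_i)[\beta(s)]_+^2\ge\tau_i(U_i)\sum_sP_{U_i}(s)[\beta(s)]_+^2.
\]
Since $1/(1+\tau_i(U_i))=(1+\sigma_i(U_i))/2$, this yields
\begin{equation}\label{eq:pos}
\bbE\big[[\epsilon_i\Delta_i\phi]_+^2\big]\le\frac{1+\sigma_i(U_i)}{2}\,\bbE[(\Delta_i\phi)^2].
\end{equation}

Expand $\phi=\sum_{T\subseteq W}\hat\phi(T)\prod_{\ell\in T}\big((Z_\ell-p)/\sqrt{pq}\big)$ in the orthonormal $p$-biased basis~\cite{OD14}. Let $i(T)$ be the last element of a nonempty set $T$ in the ordering. The $i$-th martingale increment of $\phi$ consists of the terms with $i(T)=i$, so
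\[
pq\,\bbE[(\Delta_i\phi)^2]=\sum_{T:\,i(T)=i}\hat\phi(T)^2.
\]
Combining \eqref{eq:mart}, \eqref{eq:sign} and \eqref{eq:pos} with the Cauchy--Schwarz inequality, we obtain
\begin{equation}\label{eq:order}
\Var(\phi)^2\le\Var(g)\sum_{T\ne\varnothing}\hat\phi(T)^2\,\frac{1+\sigma_{i(T)}(U_{i(T)})}{2}.
\end{equation}

This holds for every ordering, so we may average it over the ordering induced by i.i.d.\ uniform arrival times in $[0,1]$. Fix $T\ne\varnothing$. With probability at least $\delta$, the last element of $T$ arrives at a time $x\ge1-\delta$. Condition on arrival times for $T$ with this property, and write $i=i(T)$. Then $U_i$ contains $T\setminus\{i\}$, and it contains each element of $W\setminus T$ independently with probability $x$. It can therefore be coupled to contain a copy of $(D\cap W)\setminus\{i\}$. As $\sigma_i$ is non-increasing and $W$ is $\delta$-masked, the conditional mean of $\sigma_i(U_i)$ is at most $1-\delta$.

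In all other cases $\sigma_{i(T)}(U_{i(T)})\le1$, so its overall mean is at most $1-\delta^2$. Averaging~\eqref{eq:order} now gives $\Var(\phi)^2\le(1-\delta^2/2)\Var(g)\Var(\phi)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Apply Lemma~\ref{lem:peel} with $\delta=\eta/2$, and let $I=[n]\setminus W$. The bound on $|I|$ holds because $(1-\delta)^2\ge1-\eta$. For each value of $Z_I$, the restriction of $f$ is a unate function of $Z_W$. Since $AZ$ is a function of $(Z_I,A_WZ_W)$, Lemma~\ref{lem:var} gives
\[
\mse{AZ}\ge\mse{Z_I,A_WZ_W}\ge\frac{\eta^2}{8}\,\mse{Z_I}.
\]
The comparison of error probabilities follows from~\eqref{eq:mse}.
\end{proof}

\subsection{The matching example}

As in~\cite{CGT26}, we bound the performance of truncation using a theorem of Galicza and Pete.

\begin{fact}[{\cite[Theorem 1.1]{GP24}}]\label{fact:gp}
If $f$ is transitive and $Z$ has i.i.d.\ coordinates, then every $I\subseteq[n]$ satisfies $\Var(\bbE[f(Z)\mid Z_I])\le(|I|/n)\Var(f(Z))$.
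\end{fact}

Averaging over a random set $I$ that is independent of $Z$, we get for transitive $f$ that
\begin{equation}\label{eq:gp}
\err{I,Z_I}\ge\mse{I,Z_I}\ge\Big(1-\frac{\bbE|I|}{n}\Big)\Var(f(Z)).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tribes}]
We use a biased version of the tribes function of Ben-Or and Linial (see~\cite{OD14}). Divide the input into $m=\lceil q^{-b}\rceil$ blocks of $b$ bits, so that $n=mb$. Let $f(z)=1$ if and only if every block is nonzero. This function is monotone and transitive. As $b\to\infty$, we have $\Pr\{f(Z)=1\}=(1-q^b)^m\to1/e$, so $\Var(f(Z))\to e^{-1}(1-e^{-1})>1/5$.

Let $\ell=\lceil\log(mb)\rceil$. Apply an $\ell\times b$ matrix to each block, and answer $1$ if all $m$ results are nonzero. An error occurs only if a nonzero block is mapped to zero. For a uniformly random matrix this has probability at most $m2^{-\ell}\le1/b$, so some fixed matrix does as well. The resulting sketch has $\err{AZ}\le1/b$ and rank
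\[
k\le m\ell=m\big(b\Hm(p)+O(\log b)\big)=(1+o(1))\,n\Hm(p).
\]
If $\bbE|I|\le(1-\eta)k/\Hm(p)$, then $\bbE|I|/n\le1-\eta+o(1)$. By~\eqref{eq:gp}, both claims hold once $b$ is large enough.
\end{proof}

\section{Lower bounds for transitive functions and connectivity}\label{sec:graph}

The comparisons above turn lower bounds for truncation into lower bounds for all linear sketches.

\begin{corollary}[Transitive functions]\label{cor:trans}
Let $Z\sim\Bern(p)^{\otimes n}$ with $0<p\le1/2$, let $f$ be transitive and unate, and let $A$ have rank $k$. Then
\[
\err{AZ}\ge\Big(1-\frac{k(1-p)}{pn}\Big)\Var(f(Z)).
\]
Moreover, if $k\le(1-\gamma)n\Hm(p)$ for some $\gamma\in(0,1)$, then
\[
\err{AZ}\ge\frac{\gamma^3}{64}\Var(f(Z)).
\]
\end{corollary}
\begin{proof}
The first bound combines Theorem~\ref{thm:lossless} with~\eqref{eq:gp}. For the second, apply Theorem~\ref{thm:sharp} with $\eta=\gamma/2$. The resulting set has $|I|/n\le(1-\gamma)/(1-\gamma/2)\le1-\gamma/2$. By~\eqref{eq:mse} and~\eqref{eq:gp},
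\[
\err{AZ}\ge\frac{\gamma^2}{32}\,\mse{Z_I}\ge\frac{\gamma^3}{64}\Var(f(Z)).\qedhere
\]
\end{proof}

These bounds are uniform in $p$, so they apply to monotone properties of sparse random graphs. We illustrate this in the one-way connectivity game that~\cite{CGT26} analyse for a uniformly random subgraph of an unbalanced complete bipartite graph. Here Alice holds the Erd\H{o}s--R\'enyi graph $G=G(v,p)$ on $v$ vertices with $p=\ln v/v$, represented by its $n=\binom v2$ edge indicators. She sends one message to Bob, who holds a graph $G'$ on the same vertices and must decide whether $G\cup G'$ is connected. The error of a protocol is the maximum, over fixed $G'$, of its error probability over $G$.

\begin{theorem}[Connectivity of a critical random graph]\label{thm:graph}
As $v\to\infty$, the least message length that achieves error $1/10$ is $O(\log v)$ for arbitrary encoders, $\Theta(v\log v)$ for binary linear sketches, and $\Theta(v^2)$ for truncation. For error tending to zero, linear sketches require $(1/2-o(1))\,v\log v$ bits, and $(1+o(1))\,v\log v$ bits suffice.
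\end{theorem}
\begin{proof}
We use the classical theorem of Erd\H{o}s and R\'enyi (see~\cite[Chapter 7]{Bol01}). With probability tending to $1$, the non-isolated vertices of $G$ form a single component, and the number of isolated vertices converges in law to a Poisson variable of mean $1$.

\textbf{Upper bounds.} When the non-isolated vertices form a single component, the list of isolated vertices lets Bob answer correctly for every $G'$. An arbitrary encoder sends this list if it has at most three entries, which fails with limiting probability less than $0.02$. A linear sketch sends, for each vertex, $\ell=\lceil\log v+\log\log v\rceil$ parities of the indicators of its possible edges. With random parities, the probability that some non-isolated vertex produces only zeros is at most $v2^{-\ell}\le1/\log v$. Some fixed choice of parities does as well. Truncation can send all $n$ indicators.

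\textbf{Lower bounds.} Take $G'$ to be empty. The connectivity indicator $f$ is monotone and transitive, and $\Pr\{f(Z)=1\}\to1/e$. Hence $\Var(f(Z))>1/5$ for large $v$. At error $1/10$, inequality~\eqref{eq:gp} forces truncation to keep at least $n/2$ coordinates. The first bound of Corollary~\ref{cor:trans} forces a linear sketch to have $k\ge pn/2=(v-1)(\ln v)/4$. For error tending to zero, the second bound forces
\[
k\ge(1-o(1))\,n\Hm(p)=(1/2-o(1))\,v\log v.\qedhere
\]
\end{proof}

\begin{thebibliography}{KMSY18}

\bibitem[BK96]{BK96} A.~A. Bencz\'ur and D.~R. Karger. Approximating $s$-$t$ minimum cuts in $\tilde O(n^2)$ time. In \emph{Proc.\ STOC}, 1996.

\bibitem[Bla53]{Bla53} D.~Blackwell. Equivalent comparisons of experiments. \emph{Annals of Mathematical Statistics}, 24(2):265--272, 1953.

\bibitem[Bol01]{Bol01} B.~Bollob\'as. \emph{Random Graphs}, 2nd edition. Cambridge University Press, 2001.

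\bibitem[CR91]{CR91} C.~Cammarota and L.~Russo. Bernoulli and Gibbs probabilities of subgroups of $\{0,1\}^S$. \emph{Forum Mathematicum}, 3(4):401--414, 1991.

\bibitem[CGT26]{CGT26} R.~D.~H. Cung, A.~Girish, and E.~Telatar. On the optimality of truncation among binary linear sketches. arXiv:2611.03979, 2026.

\bibitem[GP24]{GP24} P.~Galicza and G.~Pete. Sparse reconstruction in spin systems I: iid spins. \emph{Israel Journal of Mathematics}, 2024. arXiv:2010.10483.

\bibitem[GCT26]{GCT26} A.~Girish, R.~D.~H. Cung, and E.~Telatar. On the suboptimality of linear codes for binary distributed hypothesis testing. arXiv:2601.10526, 2026.

\bibitem[HK18]{HK18} E.~Haim and Y.~Kochman. On binary distributed hypothesis testing. arXiv:1801.00310, 2018.

\bibitem[KMSY18]{KMSY18} S.~Kannan, E.~Mossel, S.~Sanyal, and G.~Yaroslavtsev. Linear sketching over $\bbF_2$. In \emph{Proc.\ CCC}, 2018.

\bibitem[KS68]{KS68} D.~G. Kelly and S.~Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. \emph{Journal of Mathematical Physics}, 9(3):466--484, 1968.

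\bibitem[KM79]{KM79} J.~K\"orner and K.~Marton. How to encode the modulo-two sum of binary sources. \emph{IEEE Transactions on Information Theory}, 25(2):219--221, 1979.

\bibitem[OD14]{OD14} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Sul67]{Sul67} D.~D. Sullivan. A fundamental inequality between the probabilities of binary subgroups and cosets. \emph{IEEE Transactions on Information Theory}, 13(1):91--94, 1967.

\bibitem[Wu26]{Wu26} Y.~Wu. Entropy of Bernoulli measures conditioned on affine subspaces and a problem of Ancheta--Massey. arXiv:2608.22837, 2026.

\end{thebibliography}

\end{document}
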